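# Gradient-Free Sampling from Energies Learned along Stochastic Interpolants, with Near-Optimal Accuracy and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model trained along a stochastic interpolant can have accurate values and inaccurate gradients. We determine what can be sampled from the values alone. The target is any distribution on $\mathbb R^D$ with second moment at most $D$, smoothed by Gaussian noise of a fixed variance $\sigma^2\le 1$. The model is any function whose mean squared log-density error on noisy data, integrated over the logarithm of the noise level, is at most $\varepsilon^2$. It need not be differentiable or normalizable.

For $D^{-1/2}\le\varepsilon\le D^{1/2}$, we give a sampler that makes $O(D\log^2 D)$ scalar evaluations in total and has Kullback–Leibler error $O(\varepsilon\sqrt D)$. No sampler has a worst-case error of smaller order, even with unlimited evaluations. For polynomially smaller $\varepsilon$, the optimal error is $\varepsilon^2D$ up to one logarithm, at the same cost. With at most $D/4$ evaluations, the worst-case error is of order $D$ even for exact energies. The lower bound on accuracy holds for every interpolant that corrupts the coordinates independently and identically.

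## 1 Introduction

A learned density is most useful when it can be both evaluated and sampled. Energy-based models (EBMs) are evaluated in one network call, and recent methods train them at all corruption levels of a stochastic interpolant [1, 2, 3]. Yu et al. [1] unify these methods as Spatiotemporal Noise-Contrastive Estimation (stNCE). They also report a gap: on their MNIST mixture, stNCE learns much better energies than denoising score matching, yet gives worse samples. They ask for samplers that avoid gradients or tolerate noisy ones.

For scores, the corresponding question has a well-known answer. A small mean squared score error on noisy data suffices for sampling, and its contribution to the sampling error carries no factor of the dimension [4, 5]. With sufficiently accurate scores, $\widetilde\Theta(\sqrt D)$ evaluations are necessary and sufficient [6, 7]. Accurate scores also give density estimates [8].

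Less is known in the other direction. Huang et al. [9] and Wainwright [10] use log-density estimates, but they require bounded errors, scores and Lipschitz conditions; see the comparison in [11]. Backtracking and particle methods [12, 13, 14] use values only. They need a correct terminal density, and control of the intermediate models either pointwise or after normalization. None of these conditions follows from a small error on noisy data, because an EBM can be exact on almost all of the data and place most of its mass elsewhere.

**Contributions.** We find the minimax sampling error under mean squared energy error alone, and we attain it with nearly the smallest possible number of evaluations. For second moment at most $D$ and fixed smoothing $\sigma\le1$, the results are as follows. Here $\alpha\ge1$ is any constant.

| Energy error | Evaluations | Optimal worst-case KL error |
|---|---|---|
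| $D^{-1/2}\le\varepsilon\le D^{1/2}$ | $CD\log^2D$, or unlimited | $\Theta(\varepsilon\sqrt D)$ |
| $D^{-\alpha}\le\varepsilon\le D^{-1/2}$ | $CD\log^2D$, or unlimited | between $c\,\varepsilon^2D$ and $C\varepsilon^2D\log D$ |
| $\varepsilon=0$ | at most $D/4$ | $\Theta(D)$ |

Up to logarithms, a whole sample thus costs as much as one finite-difference gradient, and further evaluations bring no gain.

There are two accuracy thresholds. A vanishing KL error requires $\varepsilon=o(D^{-1/2})$, so the dimension-free guarantee for scores has no analogue for energies. A vanishing KL error *per dimension* is possible exactly when $\varepsilon=o(\sqrt D)$. For an individual distribution, our upper bound replaces $D$ by the mutual information between the data and the target (Theorem 3).

## 2 Background

**Stochastic interpolants.** Let $X\sim\mu$ with $\mathbb E|X|^2\le R^2$. The interpolant of [1] is $x_t=(1-t)x_0+tX$, with $x_0$ standard Gaussian. Dividing by $t$ gives the data plus noise of variance $v=(1-t)^2/t^2$. We therefore work with $X_v=X+B_v$, where $B$ is an independent Brownian motion. We write $p_v$ for the density of $X_v$ and $u(x,v)=\log p_v(x)$. The target is $p_{\sigma^2}$.

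**Accuracy of an energy.** A model is any measurable real function $\hat u(x,v)$, the negative of a learned energy. Its error is $f=\hat u-u$. We call it *$\varepsilon$-accurate for $\mu$* if
$$
\int_{\sigma^2/2}^{\infty}\mathbb E\,f(X_v,v)^2\,\frac{dv}{v}\le\varepsilon^2 .\tag{1}
$$
The rescaling from $x_t$ to $X_v$ leaves log-density errors unchanged. The integrand is the mean squared error that [1] reports at the data level.

**Denoising identities.** Define

- the score $s_v=\nabla\log p_v$ and the Fisher information $\mathcal J(v)=\mathbb E|s_v(X_v)|^2$;
- the denoiser $\bar x_v(x)=\mathbb E[X\mid X_v=x]$ and its error $M(v)=\mathbb E|X-\bar x_v(X_v)|^2$;
- the differential entropy $\mathcal H(v)$ of $X_v$ and the mutual information $\mathcal I(v)=I(X;X_v)$.

We use Tweedie's formula, de Bruijn's identity and the I-MMSE relation [15]. For $0\le v'<v$,
$$
\mathbb E[X_{v'}-X_v\mid X_v]=(v-v')s_v(X_v),\qquad
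\mathcal H'(v)=\tfrac12\mathcal J(v),\qquad
\mathcal I(v)=\tfrac12\int_v^\infty \frac{M(w)}{w^2}\,dw.\tag{2}
$$
The function $\mathcal J$ is nonincreasing, and $\mathcal J(v)\le D/v$. We abbreviate $\mathcal I=\mathcal I(\sigma^2)$, which is at most $\frac D2\log(1+R^2/(D\sigma^2))$. Constants $c,C>0$ are universal unless stated otherwise.

## 3 Limitations of current samplers

This section is motivation and is not used in the proofs.

**Gradients are uncontrolled.** Adding a small, rapidly oscillating function to $\hat u$ barely changes Eq. 1, but makes $\nabla\hat u$ arbitrarily wrong.

**Full finite differences are expensive.** Rebuilding one score takes $D$ evaluations. A general sampler needs $\widetilde\Omega(\sqrt D)$ polynomially accurate scores [6], so this route costs about $D^{3/2}$ evaluations.

**The model is the wrong target.** Markov chain and particle methods aim at the normalized version of $e^{\hat u}$. Under Eq. 1, that law may not exist, or may be far from the data.

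We therefore want a sampler that asks for one number per step, and asks for it only where noisy data would lie.

## 4 Sampling by spatiotemporal differences

Consider a denoising step from $x$ to $x+\tau\xi$, with $\tau^2$ somewhat smaller than $v/D$. The correct law of $\xi$ is a standard Gaussian tilted by a factor that is typically of order one. The step can therefore be drawn by rejection from pure noise. Each proposal needs one scalar, an estimate $a_k(x,\xi)$ of the log tilt. Section 5 gives two choices of $a_k$, each a difference of two model values.

Fix $\delta\in(0,1]$, write $[a]$ for $a$ clipped to $[-1,1]$, and set
$$
\lambda=\Big\lceil4\log\frac{e(D+R^2/\sigma^2)}{\delta}\Big\rceil,\qquad
\eta=\frac1{8\lambda(D+\lambda)},\qquad K=\frac\lambda\eta .
$$

**Algorithm 1.**

1. Draw $U$ uniformly from $[0,1]$. Set $v_k=\sigma^2e^{(k-U)\eta}$ for $0\le k\le K$, and $\tau_k^2=v_k-v_{k-1}$. Draw $x\sim\mathcal N(0,v_K\mathrm{Id})$.
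2. For $k=K,\dots,1$, propose $\xi\sim\mathcal N(0,\mathrm{Id})$ and accept it with probability $e^{[a_k(x,\xi)]-1}$. Repeat until a proposal is accepted, then replace $x$ by $x+\tau_k\xi$.
3. Output $x+\mathcal N(0,(\sigma^2-v_0)\mathrm{Id})$.

If step 2 is unfinished after $30K$ proposals in total, stop and output $0$.

**Cost.** Every run makes at most $60K=O(\lambda^2(D+\lambda))$ evaluations, whatever the model. Only levels $v\le2\sigma^2e^\lambda$ are queried, so the upper bounds need Eq. 1 only on that range. We write $q$ for the law of the output.

## 5 Choices of differences

**Near differences.** The first choice compares the proposed point with the current one:
$$
a_k(x,\xi)=\hat u(x+\tau_k\xi,v_{k-1})-\hat u(x,v_k).\tag{3}
$$
For $\hat u=u$ this is the exact log tilt. It combines the reverse kernel of diffusion recovery likelihood [16] with the classical reduction from sampling to counting [17].

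**Theorem 1 (Near differences).** *Let $\mathbb E|X|^2\le R^2$ and let $\hat u$ be $\varepsilon$-accurate. Algorithm 1 with Eq. 3 satisfies*
$$
\mathrm{KL}(p_{\sigma^2}\,\|\,q)\le C\big(\lambda(D+\lambda)\,\varepsilon^2+\delta\big).
$$

The same sampler can be certified by the training loss. Fix $U$. Take the time prior that gives mass $1/(2K)$ to $v_0$ and $v_K$, and mass $1/K$ to every other level. Perturb $(x,v)$ by moving to a uniformly chosen neighboring level $v'$ and adding white noise of variance $|v-v'|$. The stNCE loss of [1] is then
$$
\mathcal L(\hat u)=-\frac1K\sum_{k=1}^K\mathbb E\Big[\log\mathrm{sigmoid}\big(\hat u(X_{v_{k-1}},v_{k-1})-\hat u(X_{v_k},v_k)\big)+\log\mathrm{sigmoid}\big(-a_k(X_{v_k},\xi)\big)\Big],
$$
where $\xi$ is an independent standard Gaussian.

**Proposition 2 (The stNCE loss controls sampling).** *Let $\mathbb E|X|^2\le R^2$. For every fixed $U$ and every model, Algorithm 1 with Eq. 3 satisfies*
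$$
\mathrm{KL}(p_{\sigma^2}\|q)\le CK\big(\mathcal L(\hat u)-\mathcal L(u)\big)+C\delta.
$$

**Far differences.** The bound in Theorem 1 is of order $D$ or more once $\varepsilon$ is of order one. The true energy changes by less than one nat per step, so such an error hides the signal.

Our main choice measures the slope along $\xi$ over a much longer distance than the step it takes. For $h\in(0,1]$, let $r_k=\sqrt{hv_k}$ and $w_k=(1+h)v_k$, and set
$$
a_k(x,\xi)=\frac{(1+h)\tau_k}{2r_k}\Big(\hat u(x+r_k\xi,\,w_k)-\hat u(x-r_k\xi,\,w_k)\Big).\tag{4}
$$
Two-point Gaussian differences are standard in gradient-free optimization [18]. Here the probes also move in time. If $x\sim p_{v_k}$, each probe has exactly the law $p_{w_k}$, so Eq. 1 applies however far it goes. This follows the principle of [1] that differences should stay in high-density regions of space and time.

**Theorem 3 (Far differences).** *Let $\mathbb E|X|^2\le R^2$ and let $\hat u$ be $\varepsilon$-accurate. For every $h\in(0,1]$, Algorithm 1 with Eq. 4 satisfies*
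$$
\mathrm{KL}(p_{\sigma^2}\,\|\,q)\le C\Big(\frac{\varepsilon^2}h+h\,\mathcal I+1\Big).
$$
*For $\varepsilon>0$, the choice $h=\min(1,\varepsilon/\sqrt{\mathcal I})$ gives $C(\varepsilon\sqrt{\mathcal I}+\varepsilon^2+1)$. Both bounds remain true if $\mathbb E f(X_v,v)^2$ is replaced by $\operatorname{Var}f(X_v,v)$ in Eq. 1.*

The last statement means that far differences need no normalizing constants.

**Design choices.** Neither $\varepsilon$ nor $\mathcal I$ has to be known. Draw $j\ge0$ with probability $1/((j+1)(j+2))$ and use $h=2^{-j}$. The output law is a mixture, so it satisfies the bound for every $h=2^{-j}$ with an extra term $2\log(j+2)$.

The results of this section are proved in Appendix A.

## 6 Lower bounds

**Accuracy.** One model can be accurate for many very different distributions at once. This limits every sampler, including one that sees the whole function $\hat u$.

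**Theorem 4 (Accuracy limit).** *For each $\sigma\in(0,1]$ there are $c>0$ and $D_0$ with the following property. For $D\ge D_0$ and $e^{-cD}\le\varepsilon\le\sqrt D$, some model is $\varepsilon$-accurate for every member of a finite family of distributions on $\{\pm1\}^D$. For every probability measure $q$, some member of the family has*
$$
\mathrm{KL}(p_{\sigma^2}\|q)\ge c\min(\varepsilon^2D,\ \varepsilon\sqrt D).
$$
*If $\varepsilon\sqrt D\ge1/c$, that member also has $\mathrm{TV}(p_{\sigma^2},q)\ge1-e^{-c\varepsilon\sqrt D}$.*

We build the family from random codes. Xun and Price [6] used random codes of random size to bound the number of score queries. Here we need a different property, namely that two independent codes have nearly equal densities wherever both densities are appreciable. We prove it by a telescoping inequality that holds for every channel (Lemma 10). As a result, a different interpolant does not help.

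**Proposition 5 (Other interpolants).** *At time $t$, let the coordinates be corrupted independently by a channel $W_t(\cdot\mid\pm1)$ with jointly measurable densities. Let the target be produced in the same way by a channel $W_*$ with $\beta=\int\sqrt{W_*(y|1)W_*(y|{-1})}\,dy<1$. Define accuracy by averaging the mean squared log-density error under any probability measure $\pi(dt)$. Then Theorem 4 holds with constants that depend only on $\beta$.*

This covers all schedules and time priors, non-Gaussian product noise, and masking.

**Number of evaluations.**

**Theorem 6 (Cost limit).** *Let $\sigma\in(0,1]$ and let $D$ be sufficiently large. Consider any adaptive randomized sampler that always makes at most $D/4$ evaluations of the exact function $u$. There is a point mass $\mu$, at a point of norm $\sqrt D$, for which $\mathrm{KL}(p_{\sigma^2}\|q)\ge cD$.*

These three results are proved in Appendix B.

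**The minimax error.** Let $\mathcal R(\varepsilon,N)$ be the smallest worst-case value of $\mathrm{KL}(p_{\sigma^2}\|q)$ among samplers that always make at most $N$ evaluations. The worst case is over all $\mu$ with $\mathbb E|X|^2\le D$ and all $\varepsilon$-accurate models.

**Corollary 7.** *Fix $\sigma\in(0,1]$ and $\alpha\ge1$. There are $c,C>0$, depending only on these, such that for large $D$ and every $N\in[CD\log^2D,\infty]$,*
$$
\begin{aligned}
c\,\varepsilon\sqrt D&\le\mathcal R(\varepsilon,N)\le C\varepsilon\sqrt D &&\text{if } D^{-1/2}\le\varepsilon\le D^{1/2},\\
c\,\varepsilon^2D&\le\mathcal R(\varepsilon,N)\le C\varepsilon^2D\log D &&\text{if } D^{-\alpha}\le\varepsilon\le D^{-1/2}.
\end{aligned}
$$
*Moreover, $cD\le\mathcal R(0,N)\le CD$ for $N\le D/4$.*

*Proof.* The lower bounds are Theorems 4 and 6. For the first upper bound, use Theorem 3 with $\delta=1$ and $h=\varepsilon/\sqrt D$. For the second, use Theorem 1 with $\delta=\varepsilon^2D$. In both cases $\lambda=O(\log D)$. Finally, $q=\mathcal N(0,\sigma^2\mathrm{Id})$ needs no evaluation and has error at most $D/(2\sigma^2)$. ∎

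## 7 Discussion

Energy values on noisy data determine the target up to a KL error of order $\varepsilon\sqrt D$ in the range $D^{-1/2}\le\varepsilon\le D^{1/2}$. Nearly linearly many evaluations recover it to that accuracy.

The gap observed in [1] thus has two possible causes. Noisy gradients can be avoided by changing the sampler. The factor $\sqrt D$ cannot be avoided in the worst case by any sampler or any interpolant covered by Proposition 5.

**Limitations and future directions.** Logarithmic gaps remain in the number of evaluations, and in the error for $\varepsilon<D^{-1/2}$. When $\varepsilon\sqrt D$ is large, our bound controls the likelihood that the sampler assigns to the target. It does not make individual samples typical, and Theorem 4 shows that no such guarantee is possible. The models in Theorem 4 are not exactly normalized, so that theorem does not apply to exactly normalized models. We have not optimized the constants or tested the sampler on trained networks.

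## References

[1] H. Yu, R. OuYang, P. Kaushik, A. Klami, M. U. Gutmann, O. Chehab. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

[2] F. Guth, Z. Kadkhodaie, E. Simoncelli. Learning normalized image densities via dual score matching. NeurIPS, 2025.

[3] R. OuYang, L. Grenioux, J. M. Hernández-Lobato. A diffusive classification loss for learning energy-based generative models. ICML, 2026.

[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[5] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[6] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[7] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

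[8] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

[9] X. Huang, D. Zou, H. Dong, Y. Zhang, Y.-A. Ma, T. Zhang. Reverse transition kernel: a flexible framework to accelerate diffusion inference. NeurIPS, 2024.

[10] M. J. Wainwright. Score-based sampling without diffusions. Preprint, 2025.

[11] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[12] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation, 1989.

[13] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.

[14] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

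[15] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 2005.

[16] R. Gao, Y. Song, B. Poole, Y. N. Wu, D. P. Kingma. Learning energy-based models by diffusion recovery likelihood. ICLR, 2021.

[17] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science, 1986.

[18] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Foundations of Computational Mathematics, 2017.

[19] G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. 2025.

# Appendix

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## A Guarantees for the sampler

Let $\gamma=\mathcal N(0,\mathrm{Id})$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. For functions $a,g$ of $\xi$, define
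$$
Q_a\propto e^{[a]}\gamma,\qquad
T(g)=\mathbb E_\gamma\big[e^{2|g|}\mathbf 1_{|g|>1}\big],\qquad
\rho(a,g)=\mathbb E_\gamma\big[\min(1,(a-g)^2)\,\mathbf 1_{|g|\le1}\big].
$$
The accepted proposal at step $k$ has law $Q_{a_k}$.

Given $X_{v_k}=x$, Bayes' rule shows that $(X_{v_{k-1}}-x)/\tau_k$ has law $P_k=e^{\ell_k}\gamma$, where
$$
\ell_k(x,\xi)=u(x+\tau_k\xi,v_{k-1})-u(x,v_k).
$$
We also use the linear tilt $g_k(x,\xi)=\tau_ks_{v_k}(x)\cdot\xi$ and its law $N_k=\mathcal N(\tau_ks_{v_k}(x),\mathrm{Id})\propto e^{g_k}\gamma$. At step $k$, the symbol $\mathbb E_x$ averages over $x\sim p_{v_k}$. Note that $\lambda\ge4$ and $\tau_k^2\le\eta v_k$.

### A.1 Useful lemmas on clipped tilts

**Lemma 8 (Clipped rejection sampling).** *Let $a$ be measurable.*

*(i) If $P\propto e^g\gamma$, then $H^2(P,Q_a)\le C\rho(a,g)+CT(g)$.*

*(ii) If $P=e^\ell\gamma$ is a probability measure, then $\mathrm{KL}(P\|Q_a)\le CH^2(P,Q_a)+CT(\ell)$.*

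*Proof.* (i) Let $F=e^{g/2}$ and $G=e^{[a]/2}$, with norms taken in $L^2(\gamma)$. Since $\|G\|^2\ge e^{-1}$,
$$
H(P,Q_a)=\Big\|\frac F{\|F\|}-\frac G{\|G\|}\Big\|\le\frac{2\|F-G\|}{\|G\|}\le2\sqrt e\,\|F-G\|.
$$
Where $|g|\le1$, we have $|F-G|\le\frac{\sqrt e}2|g-[a]|\le\sqrt e\min(1,|g-a|)$. Elsewhere, $(F-G)^2\le e^{|g|}$. Integrating gives (i).

(ii) The ratio $z=dP/dQ_a$ is at most $e^{\ell+2}$. We have $\mathrm{KL}(P\|Q_a)=\int\Phi(z)\,dQ_a$, where $\Phi(z)=z\log z-z+1$.

On $[0,e^3]$, the function $\Phi(z)/(\sqrt z-1)^2$ extends continuously and is therefore bounded. So the set $\{\ell\le1\}$ contributes at most $CH^2(P,Q_a)$.

On $\{\ell>1\}$, use $\Phi(z)\le1+z(\ell+2)$ and $Q_a\le e^2\gamma$. This set contributes at most $\mathbb E_\gamma[(e^2+(\ell+2)e^\ell)\mathbf 1_{\ell>1}]\le CT(\ell)$. ∎

**Lemma 9 (The true tilts are rarely clipped).** *For every $U$,*
$$
\sum_{k=1}^K\mathbb E_x[T(\ell_k)+T(g_k)]\le C\delta .
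$$

*Proof.* Let $b=\pm\lambda$, and let $\varphi_v$ be the density of $\mathcal N(0,v\,\mathrm{Id})$. Then
$$
\mathbb E_x\mathbb E_\gamma e^{b\ell_k}=\iint p_{v_k}(x)^{1-b}\,p_{v_{k-1}}(y)^b\,\varphi_{\tau_k^2}(y-x)\,dx\,dy .
$$
The map $(p,p')\mapsto p^{1-b}p'^{\,b}$ is jointly convex. Jensen's inequality over $X\sim\mu$ and translation invariance bound the integral by its value for $\mu=\delta_0$.

That value factorizes over coordinates, and we may rescale so that $v_k=1$. In one coordinate,
$$
\ell_k=\tfrac12(\eta+x^2-e^\eta y^2),\qquad
\operatorname{Cov}(x,y)=\Sigma=\begin{pmatrix}1&1\\1&2-e^{-\eta}\end{pmatrix}.
$$
With $B=b\operatorname{diag}(1,-e^\eta)$, we compute $\det(\mathrm{Id}-\Sigma B)=1-\zeta$, where $\zeta=(b^2-2b)(e^\eta-1)$. Here $0\le\zeta\le2\lambda^2\eta\le1/4$. The eigenvalues of $\Sigma B$ have opposite signs, so the positive determinant makes the Gaussian integral finite. Using $(1-\zeta)^{-1/2}\le e^{\zeta}$,
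$$
\mathbb E_x\mathbb E_\gamma e^{b\ell_k}\le e^{b\eta D/2}(1-\zeta)^{-D/2}\le e^{1/16+\lambda/4}\le e^{\lambda/2}.
$$

For $g_k$, Eq. 2 gives $\sqrt v\,s_v(X_v)=-\mathbb E[Z\mid X_v]$, where $Z=B_v/\sqrt v$. By Jensen's inequality,
$$
\mathbb E_x\mathbb E_\gamma e^{bg_k}=\mathbb E_xe^{\lambda^2\tau_k^2|s_{v_k}|^2/2}\le\mathbb Ee^{\lambda^2\eta|Z|^2/2}=(1-\lambda^2\eta)^{-D/2}\le e^{\lambda/2}.
$$

Since $T(g)\le e^{2-\lambda}\,\mathbb E_\gamma e^{\lambda|g|}$, the sum in the lemma is at most $CKe^{-\lambda/2}\le C'De^{-\lambda/4}\le C'\delta$. ∎

### A.2 Reduction to single steps

**The cap on proposals.** Fix $U$, and first run the algorithm without the cap. In rejection sampling, the accepted value is independent of the number of proposals. Given the accepted path, the proposal counts are therefore independent geometric variables, each with success probability at least $e^{-2}$.

By Chernoff's bound, their sum exceeds $30K$ with conditional probability at most
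$$
\mathbb P\big(\mathrm{Bin}(30K,e^{-2})<K\big)\le e^{-K}.
$$
So the capped output law dominates $1-e^{-K}$ times the uncapped one. The cap adds at most $2e^{-K}\le\delta$ to the KL error.

**The chain rule.** By convexity, the initialization costs $\mathrm{KL}(p_{v_K}\|\mathcal N(0,v_K\mathrm{Id}))\le R^2/(2v_K)\le\delta$. Step 3 maps $p_{v_0}$ to $p_{\sigma^2}$. Let $q_U$ be the output law given $U$. The chain rule and data processing give
$$
\mathrm{KL}(p_{\sigma^2}\|q_U)\le2\delta+\sum_{k=1}^K\mathbb E_x\mathrm{KL}(P_k\|Q_{a_k})\le C\delta+C\sum_{k=1}^K\mathbb E_xH^2(P_k,Q_{a_k}).\tag{5}
$$
The second inequality uses Lemmas 8(ii) and 9.

**The random grid.** By convexity, $\mathrm{KL}(p_{\sigma^2}\|q)\le\mathbb E_U\mathrm{KL}(p_{\sigma^2}\|q_U)$. For measurable $F\ge0$,
$$
\mathbb E_U\sum_{k=1}^KF(v_k)=\frac1\eta\int_{\sigma^2}^{\sigma^2e^\lambda}F(v)\frac{dv}v .\tag{6}
$$
If $k=0$ is included, the lower limit becomes $\sigma^2e^{-\eta}\ge\sigma^2/2$.

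### A.3 Near differences (Theorem 1 and Proposition 2)

Eq. 5 and Lemmas 8(i) and 9 give
$$
\mathrm{KL}(p_{\sigma^2}\|q_U)\le C\delta+C\sum_{k=1}^K\mathbb E_x\rho(a_k,\ell_k).\tag{7}
$$

**Proof of Theorem 1.** On $\{|\ell_k|\le1\}$ we have $\gamma\le eP_k$. Under $p_{v_k}\otimes P_k$, the pair $(x+\tau_k\xi,x)$ has the law of $(X_{v_{k-1}},X_{v_k})$. Hence
$$
\mathbb E_x\rho(a_k,\ell_k)\le e\,\mathbb E\big(f(X_{v_{k-1}},v_{k-1})-f(X_{v_k},v_k)\big)^2 .
$$
By Eqs. 1 and 6, the sum over $k$ has mean at most $4e\varepsilon^2/\eta$. Substituting in Eq. 7 proves the theorem. ∎

**Proof of Proposition 2.** The $k$-th term of $K(\mathcal L(\hat u)-\mathcal L(u))$ equals
$$
\mathbb E_x\mathbb E_\gamma\Big[(1+e^{\ell_k})\,\mathrm{KL}\big(\mathrm{Ber}(\mathrm{sigmoid}\,\ell_k)\,\|\,\mathrm{Ber}(\mathrm{sigmoid}\,a_k)\big)\Big].
$$
For $|\ell|\le1$, we have $|\mathrm{sigmoid}\,\ell-\mathrm{sigmoid}\,a|\ge\mathrm{sigmoid}'(2)\min(1,|a-\ell|)$. By Pinsker's inequality, the term is at least $c\,\mathbb E_x\rho(a_k,\ell_k)$. Now apply Eq. 7. ∎

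### A.4 Far differences (Theorem 3)

The triangle inequality gives $H^2(P_k,Q_{a_k})\le2\,\mathrm{KL}(P_k\|N_k)+2H^2(N_k,Q_{a_k})$. Eq. 5 and Lemmas 8(i) and 9 then give
$$
\mathrm{KL}(p_{\sigma^2}\|q_U)\le C\delta+C\sum_k\mathbb E_x\mathrm{KL}(P_k\|N_k)+C\sum_k\mathbb E_x\mathbb E_\gamma(a_k-g_k)^2.\tag{8}
$$

**The discretization term.** This is an entropy computation of the kind used in [19]. Write $\mathcal J_k=\mathcal J(v_k)$. We have
$$
\log\frac{dP_k}{dN_k}=\ell_k-g_k+\tfrac12\tau_k^2|s_{v_k}(x)|^2 .
$$
Under $p_{v_k}\otimes P_k$, the mean of $\ell_k$ is $\mathcal H(v_k)-\mathcal H(v_{k-1})$. By Tweedie's formula, the mean of $g_k$ is $\tau_k^2\mathcal J_k$. De Bruijn's identity and the monotonicity of $\mathcal J$ give
$$
\mathbb E_x\mathrm{KL}(P_k\|N_k)=\frac12\int_{v_{k-1}}^{v_k}(\mathcal J(v)-\mathcal J_k)\,dv\le\frac\eta2v_k(\mathcal J_{k-1}-\mathcal J_k).
$$
Sum by parts and use $v_k\mathcal J_k\le D$. The total is at most
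$$
\frac\eta2\Big(v_0\mathcal J_0+\sum_{k=0}^{K-1}(v_{k+1}-v_k)\mathcal J_k\Big)\le\frac{\eta D}2(1+2\lambda)\le1 .
$$

**Decomposing the difference.** Fix $k$ and $x$, and drop the index $k$. For a function $G$ of $\xi$, let $G_{\rm odd}(\xi)=\frac12(G(\xi)-G(-\xi))$. Odd and even functions are orthogonal under $\gamma$, so $\mathbb E_\gamma G_{\rm odd}^2\le\operatorname{Var}_\gamma G$.

Let $\psi(y)=w\,u(y,w)+|y|^2/2$. By Tweedie's formula, $\nabla\psi=\bar x_w$ and $g=\tau(\bar x_v(x)-x)\cdot\xi/v$. Define
$$
F(\xi)=f(x+r\xi,w),\qquad G(\xi)=\psi(x+r\xi)-r\,\bar x_v(x)\cdot\xi .
$$
The odd part of $|x+r\xi|^2/2$ is $r\,x\cdot\xi$, and $(1+h)/w=1/v$. Substituting $\hat u=u+f$ in Eq. 4 therefore gives the identity
$$
a-g=\frac{(1+h)\tau}{r}F_{\rm odd}+\frac{\tau}{vr}G_{\rm odd}.
$$

**The model error.** Since $r^2=w-v$, the pair $(x,x+r\xi)$ has the law of $(X_v,X_w)$ under $p_v\otimes\gamma$. Thus
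$$
\mathbb E_x\mathbb E_\gamma F_{\rm odd}^2\le\mathbb E_x\operatorname{Var}_\gamma F\le\operatorname{Var}f(X_w,w).
$$

**The bias.** The Gaussian Poincaré inequality, $\operatorname{Var}_\gamma G\le\mathbb E_\gamma|\nabla G|^2$, gives
$$
\mathbb E_x\mathbb E_\gamma G_{\rm odd}^2\le r^2\,\mathbb E|\bar x_w(X_w)-\bar x_v(X_v)|^2=r^2\big(M(w)-M(v)\big).
$$
The equality is Pythagoras' theorem, because $\bar x_v(X_v)=\mathbb E[X\mid X_v,X_w]$.

**Combining the terms.** Using $\tau^2\le\eta v$, $r^2=hv$ and $h\le1$,
$$
\mathbb E_x\mathbb E_\gamma(a-g)^2\le\frac{8\eta}h\operatorname{Var}f(X_w,w)+2\eta\,\frac{M(w)-M(v)}v .
$$
By Eqs. 1 and 6, the sum over $k$ has mean at most
$$
\frac{8\varepsilon^2}h+2\int_{\sigma^2}^\infty\frac{M((1+h)v)-M(v)}{v^2}\,dv .
$$
By the I-MMSE relation, the integral equals $2(1+h)\mathcal I((1+h)\sigma^2)-2\mathcal I(\sigma^2)$, which is at most $2h\mathcal I$. Averaging Eq. 8 over $U$ proves the theorem. ∎

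## B Proofs of the lower bounds

For densities $p,p'$, define the Bhattacharyya affinity and a measure of their disagreement where they overlap:
$$
\mathrm{BC}(p,p')=\int\sqrt{pp'},\qquad\Delta(p,p')=\int\min(p,p')\log^2\frac p{p'} .
$$
The last integrand is zero where the minimum vanishes.

The model $\log\max(p,p')$ has error $\log_+(p'/p)$ under $p$, and error $\log_+(p/p')$ under $p'$. These two mean squared errors add up to $\Delta(p,p')$. Where both densities vanish, the model may take any value.

We use the standard bounds $\mathrm{KL}\ge-2\log\mathrm{BC}$ and $\mathrm{TV}\ge1-\mathrm{BC}$. For densities $p_1,\dots,p_N$ and any probability measure $q$, the Cauchy–Schwarz inequality gives
$$
\min_i\mathrm{BC}(p_i,q)^2\le\Big\|\frac1N\sum_i\sqrt{p_i}\Big\|_2^2=\frac1{N^2}\sum_{i,i'}\mathrm{BC}(p_i,p_{i'}).\tag{9}
$$

We prove Theorem 4 and Proposition 5 together. For a law $\nu$ on $\{\pm1\}^n$, write $W_t\nu$ for its corrupted density. In the Gaussian case, $t=v$, the measure $\pi$ is $dv/v$ on $[\sigma^2/2,\infty)$, and $\beta=e^{-1/(2\sigma^2)}$. In both cases, define $\kappa\in(0,1]$ by $2^{-\kappa}=(1+\beta)/2$.

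### B.1 Useful lemmas on random codes

**Lemma 10 (Doubling inequality).** *Let $Z,Z'\ge0$ be independent and identically distributed with finite mean, and let $\bar Z=(Z+Z')/2$. Then*
$$
\mathbb E\Big[\min(Z,Z')\log^2\frac Z{Z'}\Big]\le80\Big((\mathbb E\sqrt{\bar Z})^2-(\mathbb E\sqrt Z)^2\Big).
$$

*Proof.* Let $V=Z^{1/4}$, $V'=Z'^{1/4}$, $b=\mathbb E\sqrt Z$ and $\bar b=\mathbb E\sqrt{\bar Z}$. Applying $\log z\le z-1$ to the ratio $\max(V,V')/\min(V,V')$ gives
$$
\min(Z,Z')\log^2\frac Z{Z'}\le16\min(V,V')^2(V-V')^2\le32V'^2(V-\mathbb EV)^2+32V^2(V'-\mathbb EV)^2 .
$$
By independence, the left side of the lemma is at most $64\,b\operatorname{Var}V$.

On the other hand,
$$
\sqrt{\bar Z}-\frac{V^2+V'^2}2=\frac{(V^2-V'^2)^2/4}{\sqrt{\bar Z}+(V^2+V'^2)/2}\ge\frac{(V-V')^2}5,
$$
because the denominator is at most $\frac54(V+V')^2$. The case $V=V'=0$ is trivial. Taking expectations gives $\bar b-b\ge\frac25\operatorname{Var}V$. Hence $\bar b^2-b^2\ge\frac45b\operatorname{Var}V$, which proves the lemma. ∎

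**Lemma 11 (A hard pair).** *There is a constant $C_1$, depending only on $\sigma$ or only on $\beta$ respectively, with the following property. For $n\ge n_0=\lceil20/\kappa\rceil$ and $\theta\in[2^{-\kappa n/2},1]$, there are laws $\nu,\nu'$ on $\{\pm1\}^n$ such that*
$$
\int\Delta(W_t\nu,W_t\nu')\,\pi(dt)\le\frac{C_1\theta}n,\qquad
\mathrm{BC}(W_*\nu,W_*\nu')\le1-\frac\theta2 .
$$

*Proof.* Let $L=\lfloor\kappa n/4\rfloor$, so that $L\ge\kappa n/8$. Let $\mu_j,\mu_j'$ be the empirical measures of two independent samples of $2^j$ uniform points of $\{\pm1\}^n$. Let $z_0$ be one more independent uniform point. Set
$$
\nu_j=(1-\theta)\delta_{z_0}+\theta\mu_j,\qquad\nu_j'=(1-\theta)\delta_{z_0}+\theta\mu'_j .
$$

*Step 1: telescoping.* Fix $t$, $z_0$ and a point $y$. The values $W_t\nu_j(y)$ and $W_t\nu_j'(y)$ are independent and identically distributed. Their average has the law of $W_t\nu_{j+1}(y)$. Apply Lemma 10, integrate over $y$ and average over $z_0$. This gives
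$$
\mathbb E\Delta(W_t\nu_j,W_t\nu_j')\le80\big(\mathbb E\,\mathrm{BC}(W_t\nu_{j+1},W_t\nu'_{j+1})-\mathbb E\,\mathrm{BC}(W_t\nu_j,W_t\nu_j')\big).
$$
Let $\Gamma(t)=1-\mathbb E\,\mathrm{BC}(W_t\mu_L,W_t\mu_L')\in[0,1]$. By joint concavity, $\mathbb E\,\mathrm{BC}(W_t\nu_L,W_t\nu_L')\ge1-\theta\Gamma(t)$. Now draw $j$ uniformly from $\{L,\dots,2L-1\}$. The sum telescopes, so
$$
\mathbb E\Delta(W_t\nu_j,W_t\nu_j')\le\frac{80\,\theta\,\Gamma(t)}L .\tag{10}
$$

*Step 2: integrating over time.* We show that $\int\Gamma\,d\pi\le A$ for a constant $A$. If $\pi$ is a probability measure, take $A=1$.

In the Gaussian case, let $Z(y)=W_v\mu_L(y)$ and $\bar p=\mathbb EZ$. Then
$$
\Gamma(v)=\int\operatorname{Var}\sqrt Z\le\int\mathbb E\big(\sqrt Z-\sqrt{\bar p}\big)^2\le\int\frac{\operatorname{Var}Z}{\bar p}.
$$
For a single point $z$, the density ratio is $W_v\delta_z(y)/\bar p(y)=\prod_i(1+z_i\tanh(y_i/v))$. Under $\bar p$, the coordinates are independent, and $\mathbb E\tanh^2(y_i/v)\le(1+v)/v^2\le2/v$ for $v\ge1$. So $\Gamma(v)\le2^{-L}(e^{2n/v}-1)$ for $v\ge1$.

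Let $v_*=8n/L\in[1,64/\kappa]$. Using $e^z-1\le ze^z$,
$$
\int_{v_*}^\infty\Gamma(v)\frac{dv}v\le2^{-L}e^{L/4}\,\frac L4\le1 .
$$
Since $\Gamma\le1$ below $v_*$, we may take $A=1+\log(128/(\kappa\sigma^2))$.

*Step 3: separation at the target.* Write $p_0,p,p'$ for $W_*\delta_{z_0},W_*\mu_j,W_*\mu_j'$. Let $S=\mathrm{BC}(p_0,p)+\mathrm{BC}(p_0,p')+\mathrm{BC}(p,p')$. Expanding the product of the two mixtures and using subadditivity of the square root,
$$
\mathrm{BC}(W_*\nu_j,W_*\nu_j')\le1-\theta+\sqrt\theta\,S .
$$
For independent uniform points $z,z'$, we have $\mathbb E\,\mathrm{BC}(W_*\delta_z,W_*\delta_{z'})=2^{-\kappa n}$. By subadditivity again, given $j$, each term of $S$ has mean at most $2^{j-\kappa n}\le2^{-\kappa n/2}$.

*Step 4: choosing the pair.* By Eq. 10 and Markov's inequality, $\int\Delta\,d\pi\le160A\theta/L$ with probability at least $1/2$. Likewise, $S\le12\cdot2^{-\kappa n/2}$ with probability at least $3/4$. Fix an outcome for which both hold.

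Since $2^{\kappa n/4}\ge32$, we have $S\le\frac12\,2^{-\kappa n/4}\le\sqrt\theta/2$. The lemma follows with $C_1=1280A/\kappa$. ∎

### B.2 Accuracy limit (Theorem 4 and Proposition 5)

Let $c_1=\min\big(1/(2\sqrt{C_1}),\,1/(2n_0)\big)$. Assume $D\ge c_1^{-2}$ and $2^{-\kappa D/4}\le\varepsilon\le\sqrt D$.

**Case $c_1\varepsilon\sqrt D<1$.** Apply Lemma 11 with $n=D$ and $\theta=c_1^2\varepsilon^2D$. The model $\log\max(W_t\nu,W_t\nu')$ has integrated squared error at most $C_1\theta/D\le\varepsilon^2$ for both laws.

By Eq. 9, one of the two targets has squared affinity at most $1-\theta/4$ with $q$. Its KL error is at least $\theta/4=c_1^2\varepsilon^2D/4$.

**Case $c_1\varepsilon\sqrt D\ge1$.** Let $m=\lfloor c_1\varepsilon\sqrt D\rfloor$ and $n=\lfloor D/(2m)\rfloor$. Then $n\ge n_0$ and $n\ge D/(4m)$. Take $\nu,\nu'$ from Lemma 11 with $\theta=1$.

Split the first $2mn$ coordinates into $m$ pairs of blocks of size $n$. Each pair independently has law $\nu\otimes\nu'$ or $\nu'\otimes\nu$, and the remaining coordinates equal $1$. The $2^m$ choices form our family.

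Let $x^{(i)}$ be the $i$-th block, and let $u_{\rm rest}$ be the exact log-density of the remaining coordinates. Define
$$
\hat u(x,t)=\sum_{i=1}^{2m}\log\max(W_t\nu,W_t\nu')(x^{(i)})+u_{\rm rest}(x,t)-b(t).
$$
Under every member of the family, exactly $m$ blocks have law $W_t\nu$ and $m$ blocks have law $W_t\nu'$, all independently. The sum of the block errors therefore has the same law for every member. Let $b(t)$ be its mean, which is finite because $\int p\log_+(p'/p)\le1$.

The mean squared error is then a sum of variances, and is at most $m\,\Delta(W_t\nu,W_t\nu')$. Its integral is at most
$$
\frac{mC_1}n\le\frac{4C_1m^2}D\le\varepsilon^2 .
$$

At the target, the two laws of a pair of blocks have affinity at most $1/4$. Affinities multiply over independent pairs. By Eq. 9, some member therefore has squared affinity at most $(5/8)^m\le e^{-m/3}$ with $q$. For this member, $\mathrm{KL}\ge m/3$ and $\mathrm{TV}\ge1-e^{-m/6}$. Since $m\ge c_1\varepsilon\sqrt D/2$, both claims follow. ∎

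### B.3 Cost limit (Theorem 6)

Let $\mu=\delta_z$, with $z$ uniform on the sphere of radius $\sqrt D$. The value $u(x,v)$ is $x\cdot z/v$ plus a quantity that does not depend on $z$. Each evaluation thus reveals one linear functional of $z$.

Fix the sampler's random seed. After orthogonalizing and padding, we may assume that it queries $N=\lfloor D/4\rfloor$ orthonormal directions. Add one more direction so that the output $y$ lies in their span.

By induction, given the answers so far, the component of $z$ orthogonal to the queried directions is uniform on a sphere in that complement. The radius of this sphere is determined by the answers. The law of the next answer therefore does not depend on the direction chosen. So the $N+1$ answers have the law of the first $N+1$ coordinates of $z$.

Write $z=\sqrt D\,G/|G|$ with $G$ standard Gaussian. Chi-squared tail bounds show that, for large $D$, the squares of these coordinates sum to more than $D/3$ with probability at most $e^{-cD}$.

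Let $E_z=\{y:(y\cdot z)^2>|y|^2D/3\}$. By the Cauchy–Schwarz inequality in the queried span, the output lies in $E_z$ with probability at most $e^{-cD}$. Averaging over the seed, there is a fixed $z$ with $q(E_z)\le e^{-cD}$.

A true sample is $y=z+\sigma\xi$ with $\xi\sim\gamma$. For large $D$, with probability at least $1/2$, we have $|\xi\cdot z|\le D/100$ and $|\xi|^2\le1.01D$. Then $(y\cdot z)^2\ge0.98D^2$ and $|y|^2\le2.03D$, so $y\in E_z$. By data processing,
$$
\mathrm{KL}(p_{\sigma^2}\|q)\ge p_{\sigma^2}(E_z)\log\frac1{q(E_z)}-\log2\ge\frac{cD}2-\log2,
$$
which is of order $D$ for large $D$. ∎
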